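# Sharp Leverage Conditions for Strong Representations of LAD Estimators with Mixing Errors

Claude

*Autonomous unpublished manuscript*

**Summary.** In a linear model with a fixed number of nonrandom regressors, let $d_n^2$ be the largest leverage and $R_n$ the normalized Bahadur remainder of the least absolute deviation (LAD) estimator. The errors have a common distribution with median zero, whose density is positive and Hölder continuous of order $1/2$ at zero. For each design with $d_n=O(n^{-a})$, $a>0$, and each $r>1$, we give a series test that is necessary and sufficient for $R_n\to0$ to hold almost surely for all errors with strong mixing coefficients $O(n^{-r})$. A single stationary sequence, with independent signs, is a counterexample for every design that fails the test. Under exponential mixing, $d_n=o((\log n)^{-3/2}(\log\log n)^{-1})$ is sufficient, and $o$ cannot be replaced by $O$. In stated ranges of $d_n$ we also find the worst-case order of $R_n$, including the power of the logarithm.

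## 1. Introduction

Let

$$y_i=z_i\beta+e_i,\qquad i=1,2,\dots,\tag{1}$$

where the $z_i$ are given row vectors of length $p$. Let $\hat\beta_n$ minimize $\sum_{i\le n}|y_i-z_i\beta|$. Babu (1989) extended the representation of Bahadur (1966) to this estimator, with conditions that involve the design only through its largest leverage $d_n^2$. For independent errors and $d_n^2\log n\to0$, his remainder is $O(d_n^{1/2}(\log n)^{3/4})$ almost surely. For strongly mixing errors, his Theorem 4 gives a larger remainder. It requires an exponential mixing rate, a nondegeneracy condition on joint distributions, and $d_n=O(n^{-1/3-\epsilon})$. We determine how far that theorem can be improved.

The independent case was developed by Rao and Zhao (1992) and by He and Shao (1996), who obtained sharp rates under further design conditions. For dependent errors, Cui et al. (2004) studied M-estimators under mixing. Wu (2007) proved a strong representation for causal processes, assuming smooth predictive distributions and eigenvalues of $\sum_{i\le n} z_i'z_i$ of order $n$. For sample quantiles, Babu and Singh (1978) treated exponential strong mixing. Wendler (2011) allowed coefficients $O(n^{-r})$ with $r\ge3$, and his remainder is $o(n^{-(r-1)/(4r)}(\log n)^{3/4}(\log\log n)^{1/2})$ in our normalization. These results for dependent errors give sufficient conditions and upper bounds.

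Theorem 1 below gives a necessary and sufficient condition for each individual design with polynomially decaying $d_n$, under any polynomial mixing rate $r>1$. In the counterexample, the linear term of the representation has exactly the law that it has for independent errors. The representation fails because of occasional long spells of very small errors. Such a spell acts as an $L_1$ penalty, pulling the estimator towards the true parameter and away from its linear approximation. Section 4 uses the same construction to obtain lower bounds on the order of the remainder, and proves matching upper bounds.

Several ingredients are familiar. The exponent $r+1$ occurs in the Fuk–Nagaev inequality for mixing sums (Rio 2017). Long holding times are a standard source of extremal mixing sequences (Doukhan et al. 1994). Our use of convexity is in the spirit of Pollard (1991).

## 2. Main Result

Assume that $S_n=\sum_{i\le n}z_i'z_i$ is nonsingular for $n\ge n_0$. Put

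$$x_{in}=S_n^{-1/2}z_i',\qquad d_n=\max_{i\le n}\|x_{in}\|.$$

Then $\sum_i x_{in}x_{in}'$ is the identity, $\sum_i\|x_{in}\|^2=p$, and $d_n\ge n^{-1/2}$.

The errors have a common distribution function $F$, with a density $f$ near zero such that

$$F(0)=\tfrac12,\qquad f(0)>0,\qquad f(y)-f(0)=O(|y|^{1/2}).\tag{2}$$

Let $\alpha_n$ be the supremum of $|P(A\cap B)-P(A)P(B)|$ over all $k$, $A\in\sigma(e_i:i\le k)$ and $B\in\sigma(e_i:i\ge k+n)$. For $1<r<\infty$, let $\mathcal E_r$ be the class of error sequences satisfying (2) and $\alpha_n=O(n^{-r})$. Let $\mathcal E_\infty$ be the corresponding class with exponentially decreasing $\alpha_n$. Stationarity is not assumed.

The vector $b_n=S_n^{1/2}(\hat\beta_n-\beta)$ minimizes $\sum_i|e_i-x_{in}'b|$. Define

$$W_n=\sum_{i\le n}x_{in}\operatorname{sign}e_i,\qquad R_n=2f(0)b_n-W_n.$$

All our statements hold for every choice of minimizers. Finally, put

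$$\ell_n(\epsilon)=\min\Big\{\ell\le n:\sum_{n-\ell<i\le n}\|x_{in}\|\ge\epsilon\Big\},$$

with $\min\emptyset=\infty$. If $d_n\to0$, this is finite for large $n$, because $\sum_i\|x_{in}\|\ge p/d_n$.

**Theorem 1.** *Let $1<r<\infty$. There is a strictly stationary sequence $\{e_i^*\}\in\mathcal E_r$, with uniform marginals on $[-1,1]$, independent signs and absolutely continuous finite-dimensional distributions, that has the following property. For every $p$ and every design with $d_n=O(n^{-a})$ for some $a>0$, these statements are equivalent:*

(a) *$\sum_n\ell_n(\epsilon)^{-(r+1)}<\infty$ for every $\epsilon>0$;*

(b) *$R_n\to0$ almost surely for every error sequence in $\mathcal E_r$;*

(c) *$R_n\to0$ with positive probability for the errors $\{e_i^*\}$.*

**Corollary 1.** *Let $1<r<\infty$ and $a>0$. If $d_n=O(n^{-a})$ and $\log\det S_n=O(n^\theta)$ for some $\theta<a(r-1)$, then* (b) *holds.*

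Thus for regressors of polynomial growth, any $a>0$ and any $r>1$ suffice. Conditions on $d_n$ alone must be stronger, as we now explain.

Call a positive sequence $D_n\to0$ an *envelope* if $0\le D_{n+1}^{-2}-D_n^{-2}\le1$ for large $n$. After altering finitely many terms, we may assume that this inequality and $D_n<1$ hold for all $n$. The associated *extremal design* has $p=1$, $z_1=1$ and

$$S_n=S_{n-1}/(1-D_n^2),\qquad z_n=D_nS_n^{1/2}\qquad(n\ge2).$$

Here $z_n$ is nondecreasing for $n\ge2$, and $x_{in}^2=D_i^2\prod_{i<j\le n}(1-D_j^2)$ for $i\ge2$. Let $m=\lfloor D_n^{-2}/2\rfloor$. Since $D_j^2\le2D_n^2$ for $n-m<j\le n$, we have for large $n$

$$d_n\asymp D_n,\qquad x_{in}\ge D_n/2\quad(n-m<i\le n),\qquad x_{in}^2\le e^{-(n-i)D_n^2}\quad(i\le n).\tag{3}$$

**Corollary 2.** *Let $1<r<\infty$ and let $\{D_n\}$ be an envelope. Then* (b) *holds for all designs with $d_n=O(D_n)$ if and only if $\sum D_n^{r+1}<\infty$.*

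In particular, Babu's exponent $1/3$ is the critical one for the mixing rate $n^{-2}$.

## 3. Proof of Theorem 1

Lemmas 1–3 give sufficiency, and Lemmas 4 and 5 give the counterexample. We write $I(\cdot)$ for an indicator, and $c,C$ for positive constants that do not depend on $n$.

For $0<\delta\le1$, put $v(\delta)=\delta^{1-1/r}$ if $r<\infty$, and $v(\delta)=\delta\log(e/\delta)$ if $r=\infty$. Suppose that the events $A_i\in\sigma(e_i)$ have probabilities at most $C\delta$. The covariances of their indicators are bounded in absolute value by $\min(C\delta,\alpha_{|i-j|})$. Hence, in $\mathcal E_r$,

$$\sum_j|\operatorname{cov}(I(A_i),I(A_j))|\le Cv(\delta),\qquad \operatorname{var}\sum_i a_iI(A_i)\le Cv(\delta)\sum_i a_i^2.\tag{4}$$

Let $\xi_i(y)=I(e_i\le y)-I(e_i\le0)$ and

$$G_n(b)=\sum_{i\le n}x_{in}\{\xi_i(x_{in}'b)-E\xi_i(x_{in}'b)\}.$$

We discard the null set on which some $e_i$ vanishes. A subgradient of $\sum_i|e_i-x_{in}'b|$ at $b$ is then

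$$g_n(b)=-W_n+2\sum_{i\le n}x_{in}\xi_i(x_{in}'b).\tag{5}$$

Consequently $g_n(b)'(b_n-b)\le0$ for every $b$.

**Lemma 1.** *Assume (2), and let $K_n\to\infty$ with $d_nK_n\to0$. Put*

$$\Delta_n(A)=d_n^{1/2}K_n^{3/2}+\max\{\|G_n(b)\|:b\in n^{-1}\mathbb Z^p,\ \|b\|\le AK_n\}.$$

*On any sample path where $W_n=O(K_n)$ and $\Delta_n(A)=o(K_n)$ for all integers $A\ge1$, we have $R_n=O(\Delta_n(A))$ for some $A$.*

*Proof.* Let $b^0=W_n/(2f(0))$, and choose $A$ so that $\|b^0\|\le(A-1)K_n$ for large $n$. By (2) and (5), every lattice point $b$ in the maximum satisfies

$$\|g_n(b)/(2f(0))-(b-b^0)\|\le C\Delta_n(A).$$

Put $h=3(C\Delta_n(A)+\sqrt p/n)$, so that $h=O(\Delta_n(A))$. Suppose that $b_n=b^0+su$ with $\|u\|=1$ and $s\ge2h$. Take a lattice point $b$ within $\sqrt p/n$ of $b^0+hu$. For large $n$, $g_n(b)/(2f(0))$ lies within $h/3$ of $hu$, and $b_n-b$ lies within $(s-h)/3$ of $(s-h)u$. Their inner product is therefore positive, which is impossible. So $\|b_n-b^0\|<2h$. ∎

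A union bound over the lattice would require $r$ to grow with $p$. We avoid this by counting disjoint large increments, as in the inequality of Hoffmann-Jørgensen (1974).

**Lemma 2.** *Let $B_1,\dots,B_K$ be adjacent intervals of integers, and put $\gamma=\sum_{1<k<K}\alpha_{|B_k|}$. For each $\nu$ in a set of at most $M$ elements, let $X_k(\nu)$ be a centred function of $\{e_i:i\in B_k\}$, with $|X_k(\nu)|\le h$ and $\sum_kEX_k(\nu)^2\le V$. Then for $\lambda>0$ and integers $J\ge1$,*

$$P\Big(\max_\nu\Big|\sum_kX_k(\nu)\Big|>2^{J+1}(\lambda+h)\Big)\le CJM^{1/J}\Big\{\Big(1+\frac{\lambda h}V\Big)^{-\lambda/(2h)}+\gamma\Big\},\tag{6}$$

*where $C$ is an absolute constant.*

*Proof.* Treat odd and even $k$ separately, and relabel. If $\gamma_k$ is the mixing coefficient between the first $k$ retained blocks and the remaining ones, then $\sum\gamma_k\le\gamma$.

First fix $\nu$. Let

$$T(x)=\max_{k\le l}|x_k+\dots+x_l|,\qquad \Phi=\min\{1,(T-2\lambda)_+/h\}.$$

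Take independent variables $X_k^*$ with the laws of the $X_k$, independent also of the errors. The maximal form of Bennett's inequality gives $E\Phi(X^*)\le2(1+\lambda h/V)^{-\lambda/(2h)}$.

Replace $X_k$ by $X_k^*$ one at a time, starting from the right. Write $\Phi_k(x_1,\dots,x_k)=E\Phi(x_1,\dots,x_k,X^*_{k+1},\dots)$. The change in expectation at index $k$ is, up to sign,

$$\int_{-h}^h\operatorname{cov}\big(\partial_k\Phi_k(X_1,\dots,X_{k-1},y),\,I(X_k>y)\big)\,dy.$$

Since $|\partial_k\Phi_k|\le1/h$, its absolute value is at most $8\gamma_{k-1}$, where $\gamma_0=0$. Thus

$$P(T(X)>2\lambda+h)\le\pi:=2(1+\lambda h/V)^{-\lambda/(2h)}+8\gamma.$$

Call $[k,l]$ an *excursion* of $\nu$ if $|X_k(\nu)+\dots+X_l(\nu)|>2\lambda+h$. Let $\mathcal U_j$ be the set of $\nu$ with at least $2^j$ disjoint excursions. Then $E|\mathcal U_0|\le M\pi$. We claim that, for $m>0$,

$$E\big[|\mathcal U_{j+1}|\,I(|\mathcal U_j|\le m)\big]\le m(\pi+10\gamma).\tag{7}$$

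Let $\mathcal C_k$ consist of those $\nu$ with $2^j$ disjoint excursions in $[1,k]$, and let $\mathcal B_k$ consist of those with $2^j$ disjoint excursions after $k$. Put $\mathcal A_k=\mathcal C_k\setminus\mathcal C_{k-1}$. Then $\mathcal U_{j+1}\subset\bigcup_k(\mathcal A_k\cap\mathcal B_k)$.

Redefine $\mathcal A_k$ to be empty when $|\mathcal C_k|>m$, and $\mathcal B_k$ to be empty when $|\mathcal B_k|>m$. Nothing changes on $\{|\mathcal U_j|\le m\}$, and now $\sum_k|\mathcal A_k|\le m$ always.

Bounded Hilbert-space variables $Y,Z$ with mixing coefficient $\alpha$ satisfy

$$|E\langle Y,Z\rangle-\langle EY,EZ\rangle|\le10\alpha\|Y\|_\infty\|Z\|_\infty$$

(Dehling and Philipp 1982; this also follows from Grothendieck's inequality). Applied to indicator vectors, it gives $E|\mathcal A_k\cap\mathcal B_k|\le\pi E|\mathcal A_k|+10\gamma_km$. Summing over $k$ proves (7).

Now put $m_j=M^{1-(j+1)/J}$, so that $m_{J-1}=1$. Consider the first $j$ with $|\mathcal U_j|\ge m_j$. Markov's inequality and (7) yield

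$$P(\mathcal U_{J-1}\ne\emptyset)\le JM^{1/J}(\pi+10\gamma).$$

If $\nu\notin\mathcal U_{J-1}$, repeatedly cut off the shortest initial interval that is an excursion. This splits the sum into at most $2^{J-1}$ pieces, each of absolute value at most $2\lambda+2h$. Adding the odd and even parts gives (6). ∎

We shall often have $M\le N^{3p}$, with the braces in (6) of order $O(N^{-\zeta})$ for some $\zeta>0$. The choice $J=\lceil6p/\zeta\rceil$ then makes the bound summable over $N=2,4,8,\dots$.

**Lemma 3.** *Let $1<r<\infty$ and $d_n=O(n^{-a})$. Let $n^{-s}\le t_n\le1$ for large $n$, where $0\le s<a(r-1)/(2r)$. Suppose that $u_i\to0$, and that $\|x_{in}\|\le u_it_n$ for all $i\le n$ and large $n$. Divide the positive integers into successive shortest intervals $B$ with $\sum_Bu_i\ge\epsilon$, called $\epsilon$-blocks. If*

$$\sum_B|B|^{-r}<\infty\quad\text{for every }\epsilon>0,\tag{8}$$

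*then $R_n=o(t_n)$ almost surely for all errors in $\mathcal E_r$.*

*Proof.* The blocks are finite because $\sum_{i\le n}u_i\ge p/d_n$. Choose $\eta>0$ so small that

$$\eta<a/4,\qquad a-3\eta>2s,\qquad(a-\eta)(1-1/r)>2s+\eta.$$

Fix $\epsilon\in(0,1)$. Group the $\epsilon$-blocks into successive intervals $Q_j$, where $Q_j$ starts at $n_j$ and consists of $\lceil n_j^\eta\rceil$ blocks. For large $j$, each of these blocks has $\sum_Bu_i\le2\epsilon$, and

$$\sum_{i\in Q_j}u_i\le4n_j^\eta,\qquad|Q_j|^{-r}\le n_j^{-\eta}\sum_{B\subset Q_j}|B|^{-r}.\tag{9}$$

We first rule out large clusters of small errors. Put

$$T_j=\sum_{i\in Q_j}u_iI(|e_i|\le n_j^{-a/2}).$$

Then $ET_j=O(n_j^{-a/4})$. Apply Lemma 2 to the centred sums over the $\epsilon$-blocks in $Q_j$, with $M=J=1$, $h=2\epsilon$, $V=Cn_j^{-a/4}$ and $\lambda=16h/a$. For a constant $C_0$ depending only on $a$, and for large $j$,

$$P(T_j>C_0\epsilon)\le C\Big(n_j^{-2}+\sum_{B\subset Q_j}|B|^{-r}\Big).$$

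By (8) and the Borel–Cantelli lemma, almost surely

$$T_j\le C_0\epsilon\quad\text{for all large }j.\tag{10}$$

Let $N$ be a large power of $2$ and $N<n\le2N$. Set $x_{in}=0$ for $i>n$. Indices $i\le N^\eta$ contribute $O(N^{\eta-a})=o(t_n)$ to both $W_n$ and $G_n$, so we omit them. As blocks in Lemma 2 we now take the nonempty sets $Q_j'=Q_j\cap(N^\eta,2N]$. By (8) and (9), $\gamma=O(N^{-\eta^2})$.

Apply the lemma to the coordinates of all the $W_n$, $N<n\le2N$, with $h=\lambda=CN^\eta$ and, by (4), $V=C$. It follows that $W_n=O(n^\eta)$ almost surely.

Next fix $A$. For $N<n\le2N$ and $b\in n^{-1}\mathbb Z^p$ with $\|b\|\le An^\eta$, let $Z_j$ be a given coordinate of

$$t_n^{-1}\sum_{i\in Q_j'}x_{in}\xi_i(x_{in}'b).$$

There are at most $N^{3p}$ choices of $n$, $b$ and the coordinate. Since $|x_{in}'b|\le CN^{\eta-a}\le n_j^{-a/2}$, we have $|Z_j|\le T_j$. By (4), $\sum_j\operatorname{var}Z_j\le N^{-\eta}$.

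Let $\bar Z_j$ be the point of $[-C_0\epsilon,C_0\epsilon]$ nearest to $Z_j$. Then $\operatorname{var}\bar Z_j\le\operatorname{var}Z_j$. Also $|EZ_j|\le ET_j\le C_0\epsilon/2$, so

$$|Z_j-\bar Z_j|\le(Z_j-EZ_j)^2/(2C_0\epsilon),\qquad\sum_j|EZ_j-E\bar Z_j|=O(N^{-\eta}).$$

By (10), almost surely $Z_j=\bar Z_j$ for all choices once $N$ is large. Apply Lemma 2 to $\bar Z_j-E\bar Z_j$, with $h=\lambda=2C_0\epsilon$ and $V=N^{-\eta}$. This gives

$$\limsup_n\,t_n^{-1}\max_b\|G_n(b)\|\le\sqrt p\,2^{J+3}C_0\epsilon\quad\text{a.s.},$$

where $J$ depends only on $p$ and $\eta$. Let $\epsilon\downarrow0$ along a sequence, and use Lemma 1 with $K_n=n^\eta$. ∎

We now construct the counterexample, allowing $r=\infty$ for later use. For $k\ge1$, let $q(k)=k^{-r-1}$ if $r<\infty$, and $q(k)=2^{1-k}$ if $r=\infty$. Take independent variables $\tau_j,U_j,\sigma_j$, $j\in\mathbb Z$. Here $\tau_j$ is a positive integer with $P(\tau_j\ge k)=q(k)$, $U_j$ is uniform on $(0,1)$, and $\sigma_j$ is a symmetric sign.

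Call $(j-\tau_j,j]$ a *spell*. Let $\Lambda_i$ be the length of the longest spell containing $i$, which is finite almost surely because $\sum q(k)<\infty$. With $\psi(k)=P(\Lambda_0\ge k)$, put

$$Y_i=\psi(\Lambda_i+1)+U_i\{\psi(\Lambda_i)-\psi(\Lambda_i+1)\},\qquad e_i^*=\sigma_iY_i.$$

**Lemma 4.** *The sequence $\{e_i^*\}$ belongs to $\mathcal E_r$ and has the distributional properties listed in Theorem 1. Each $Y_i$ is nonincreasing in every $\tau_j$. Moreover, for a constant $C_1$,*

$$\Lambda_i\ge k\quad\text{implies}\quad Y_i\le C_1kq(k).\tag{11}$$

*Proof.* Stationarity and monotonicity are immediate. The variable $Y_i$ is a randomized probability integral transform, hence uniform on $(0,1)$. Given the spells, the $e_i^*$ are independent and have densities. A union bound gives

$$\psi(k)\le\sum_{j\ge1}q(\max(k,j))\le C_1kq(k),\tag{12}$$

which proves (11).

The variables $e_i^*$, $i\ge n$, are functions of the triples with index at least $n$. The variables $e_i^*$, $i\le0$, agree with functions of the other triples unless $\tau_j>j$ for some $j\ge n$. Therefore $\alpha_n\le\sum_{k>n}q(k)$. ∎

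**Lemma 5.** *Let $1<r<\infty$. For any design, suppose that $0<t_n\le1$ for large $n$, that $d_n^{1-1/r}=o(t_n^2)$, and that $\sum_n\ell_n(t_n)^{-r-1}=\infty$. Then for the errors $\{e_i^*\}$,*

$$\limsup_n\|R_n\|/t_n>0\quad\text{a.s.}$$

*Proof.* We suppress $n$ where convenient. Put $\ell=\ell_n(t)$ and $H=(n-\ell,n]$. For large $n$, we have $t\le\sum_H\|x_i\|\le2t$ and $\ell\ge t/d$. Here $2f(0)=1$, so $R=b_n-W$.

Let $c_i=\sigma_ix_i'b_n$. The left derivative of $\sum|Y_i-\lambda c_i|$ at $\lambda=1$ is nonpositive, which means that

$$2\sum_ic_iI(Y_i<c_i)\le W'b_n.$$

For $\theta>0$ put $\mu_i=(\sigma_ix_i'W-\theta t\|x_i\|)_+$. These numbers depend only on the signs. If $\|R\|\le\theta t$, then $(c_i)_+\ge\mu_i$, and hence

$$Z:=2\sum_i\mu_iI(Y_i<\mu_i)\le\|W\|^2+\theta t\|W\|.\tag{13}$$

We show that a spell covering $H$ usually makes (13) false.

Fix $0<\eta<1/6$. Put $K=(p/\eta)^{1/2}$, and define $\theta$ by $(4pK+K+4)\theta=\eta/2$. With probability at least $1-5\eta-o(1)$, the signs satisfy

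$$\|W\|\le K,\qquad\sum_H|x_i'W|\ge\eta t,\qquad\Big|\sum_H\sigma_ix_i'W\Big|+\Big|\sum_{i\le n}\sigma_i(x_i'W)|x_i'W|\Big|\le\frac{\eta t}8.\tag{14}$$

Indeed, the first condition fails with probability at most $\eta$. For the second, the central limit theorem gives $P(|u'W|\le2\eta)\le2\eta$ for all unit vectors $u$ when $n$ is large. By Markov's inequality, the indices with $|x_i'W|\le2\eta\|x_i\|$ carry more than half of $\sum_H\|x_i\|$ with probability at most $4\eta$. For the third, $E\|\sum_H\sigma_ix_i\|^2\le2dt=o(t^2)$. Moreover, $s\mapsto s|s|$ is $2d$-Lipschitz on $[-d,d]$. The contraction principle (Ledoux and Talagrand 1991, Theorem 4.12) therefore gives

$$E\sup_{\|u\|\le1}\Big|\sum_i\sigma_i(x_i'u)|x_i'u|\Big|\le4d\,E\|W\|=o(t).$$

Write $Z=Z_{\rm in}+Z_{\rm out}$ according as $i\in H$ or not, and condition on signs satisfying (14). Using $2s_+^2=s^2+s|s|$ and $\sum_i(x_i'W)^2=\|W\|^2$, we find that the conditional mean of $Z_{\rm out}$ is

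$$2\sum_{i\notin H}\mu_i^2\ge\|W\|^2-\eta t/8-4pK\theta t-4K^2dt.$$

By (4), its conditional variance is $O(v(d))=o(t^2)$. Let $A_n$ be the event that (14) holds and

$$Z_{\rm out}\ge\|W\|^2-\eta t/4-4pK\theta t.$$

Then $P(A_n)\ge1-6\eta$ for large $n$.

Let $E_n=\{\tau_n\ge\ell\}$. With all other variables fixed, the indicator of $A_n$ is nondecreasing in $\tau_n$. Hence $P(A_n\cap E_n)\ge(1-6\eta)P(E_n)$.

On $E_n$, (11) gives $\sum_HY_i\le C_1\ell^{1-r}\le C_1(d/t)^{r-1}=o(t)$. Now $\mu I(Y<\mu)\ge\mu-Y$ and $2s_+=|s|+s$. On $A_n\cap E_n$ it follows that

$$Z_{\rm in}\ge7\eta t/8-4\theta t-o(t).$$

The two lower bounds together contradict (13). Thus $\|R_n\|>\theta t_n$ on $F_n=A_n\cap E_n$ for large $n$.

The events $E_n$ are independent, and $\sum P(E_n)=\infty$. Since $P(F_m\cap F_n)\le P(E_m)P(E_n)$ for $m\ne n$, the inequality of Kochen and Stone (1964) gives

$$P(F_n\text{ i.o.})\ge\limsup_N\frac{(\sum_{n\le N}P(F_n))^2}{\sum_{m,n\le N}P(F_m\cap F_n)}\ge(1-6\eta)^2.$$

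Let $\eta\downarrow0$. ∎

*Proof of Theorem 1.* Clearly (b) implies (c). If (a) fails, it fails for some $\epsilon\le1$, and Lemma 5 with $t_n=\epsilon$ shows that (c) fails.

Assume (a). We apply Lemma 3 with $t_n=1$, taking $u_i=\|x_{ii}\|$ for $i\ge n_0$ and $u_i=1$ otherwise. Only (8) needs proof.

For an $\epsilon$-block $B$ ending at $j$, put $B^+=[j,j+|B|)$. Let $n\in B^+$, and let $H$ be the shortest interval ending at $n$ with $\sum_Hu_i\ge\epsilon$. It does not start before $B$ does, so $|H|\le2|B|$. Except for finitely many $B$, we also have $\sum_Hu_i^2\le1/2$. The matrix inequality $S_{i-1}\ge(1-u_i^2)S_i$ then gives $S_i\ge S_n/2$ for $i\in H$, and so $\|x_{in}\|\ge u_i/2$ there. Therefore

$$\ell_n(\epsilon/2)\le2|B|\qquad(n\in B^+).$$

For fixed $n$, list the blocks with $n\in B^+$ from right to left. Each is longer than all its predecessors in the list together, so the $k$th has length at least $2^{k-3}\ell_n(\epsilon/2)$. Omitting the exceptional blocks, we obtain

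$$\sum_B|B|^{-r}=\sum_n\sum_{B:\,n\in B^+}|B|^{-r-1}\le C\sum_n\ell_n(\epsilon/2)^{-r-1}<\infty.\qquad∎$$

*Proof of the corollaries.* By Hölder's inequality, any $\epsilon$-block satisfies

$$|B|^{-r}\le\epsilon^{-r-1}\sum_Bu_i^{r+1}.\tag{15}$$

For $u_i=\|x_{ii}\|$ we have $\det S_{i-1}=(1-u_i^2)\det S_i$. Under the assumptions of Corollary 1, this gives $\sum_{N<i\le2N}u_i^{r+1}=O(N^{\theta-a(r-1)})$. Thus (8) holds and Lemma 3 applies.

If $\sum D_n^{r+1}<\infty$, monotonicity gives $D_n=O(n^{-1/(r+1)})$, and (a) follows from $\ell_n(\epsilon)\ge\epsilon/d_n$. If the series diverges, take the extremal design. By (3), $\ell_n(1)\le\lceil2/D_n\rceil$ for large $n$, and Lemma 5 applies with $t_n=1$. ∎

## 4. Order of the Remainder

Under polynomial mixing there are two regimes. For large leverages, the worst-case remainder is caused by a single long spell. For small leverages, it is caused by a slight excess of shorter spells. The change occurs at

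$$a_r=\frac{2r}{(r+1)^2},\qquad\frac1{r+1}<a_r<\frac12.$$

**Theorem 2.** *Let $1<r<\infty$. Consider designs with $d_n=O(n^{-a})$ and errors in $\mathcal E_r$.*

(i) *Let $1/(r+1)<a<a_r$. The bound*

$$R_n=o\big(n^{1/(r+1)-a}(\log n)^\kappa\big)\quad\text{a.s.}$$

*holds for all such designs and errors if and only if $\kappa>1/(r+1)$.*

(ii) *Let $a_r<a\le1/2$. For all such designs and errors,*

$$R_n=O\big(n^{-a(r-1)/(2r)}(\log n)^{3/4-1/(4r)}\big)\quad\text{a.s.}$$

*If $a<1/2$, then for $\{e_i^*\}$ and the extremal design of $D_n=n^{-a}$, the ratio of $|R_n|$ to this rate has a positive upper limit almost surely.*

We do not determine the logarithmic factor at $a=a_r$ or at $a=1/2$. At $a=1/2$, the upper bound extends Wendler's rate to regression and to all $r>1$, with a smaller logarithmic factor.

**Theorem 3.** *If the errors belong to $\mathcal E_\infty$ and $d_n=O((\log n)^{-3/2})$, then*

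$$R_n=O\big(d_n^{1/2}(\log n)^{3/4}(\log(1/d_n))^{1/2}\big)\quad\text{a.s.}$$

*Conversely, let $\{D_n\}$ be an envelope with $D_n=O((\log n)^{-3/2})$ and $D_n\ge n^{-a}$ eventually, for some $a<1/2$. For its extremal design and the sequence $\{e_i^*\}\in\mathcal E_\infty$, the ratio of $|R_n|$ to this rate has a positive upper limit almost surely.*

So the error term for independent errors does not remain valid under exponential strong mixing. For $R_n\to0$, Babu's condition $d_n=O(n^{-1/3-\epsilon})$ can be relaxed to

$$d_n=o\big((\log n)^{-3/2}(\log\log n)^{-1}\big),$$

and the same condition with $O$ is insufficient.

The lower bounds in Theorems 2(ii) and 3 come from one lemma.

**Lemma 6.** *Let $1<r\le\infty$, and let $\{D_n\}$ be as in Theorem 3. Put $\delta_n=D_n(\log n)^{1/2}$ and $\rho_n=(v(\delta_n)\log n)^{1/2}$. For the extremal design and the errors $\{e_i^*\}\in\mathcal E_r$, we have $\limsup|R_n|/\rho_n>0$ almost surely.*

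*Proof.* Suppress $n$ and write $L=\log n$. Choose $2a<\theta<1$ and $\kappa>0$ with $4\kappa^2<1-\theta$. Let $H=(n-n^\theta,n]$. By (3), $\sum_{i\notin H}x_i$ tends to zero faster than any power of $n$. For a constant $c_1>0$ to be chosen, put

$$b=\sum_Hx_i\sigma_i-c_1\rho,\qquad Z=2\sum_{i\in H,\ \sigma_i=1}x_iI(Y_i\le x_ib).$$

The event $A_n=\{b>0,\ Z\ge b+2c_1\rho\}$ depends only on $\{e_i^*:i\in H\}$. On $A_n$, for large $n$, (5) gives $g_n(b)\ge Z-W_n>0$. Hence $b_n\le b$ and $R_n\le-c_1\rho/2$.

We bound $P(A_n)$ from below by changing the measure. Let $m=\lfloor D^{-2}/2\rfloor$, and let $\ell$ be the least positive integer with $C_1\ell q(\ell)\le\kappa\delta/4$. Put $q=q(\ell)$ and $\omega=\kappa(L/(mq))^{1/2}$. Then

$$\ell q\asymp\delta,\qquad\omega^2\asymp\ell\delta\asymp v(\delta)\to0,\qquad\ell=o(m),\qquad mD\omega\ell q\asymp\rho.$$

Choose $c_1$ so that $mD\omega\ell q/6\ge3c_1\rho$ for large $n$.

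Define $\tilde P$ by two independent modifications. First, give $\sigma_i$ the mean $\kappa L^{1/2}x_i$ for $i\in H$. Second, for each $n-m<j\le n$ with $\tau_j<\ell$, replace $\tau_j$, with probability $\omega q$, by an independent draw from the law of $\tau_0$ given $\tau_0\ge\ell$. The function $\psi$ is unchanged.

The likelihood ratio of $\tau_j$, for $n-m<j\le n$, is $1-\omega q$ below $\ell$ and $1+\omega(1-q)$ otherwise. Therefore

$$E(d\tilde P/dP)^2\le(1+\omega^2q)^m\prod_H(1+\kappa^2Lx_i^2)\le n^{2\kappa^2}.\tag{16}$$

Since $\rho=o(L^{1/2})$, Chebyshev's inequality shows that, with $\tilde P$-probability tending to one,

$$\kappa L^{1/2}/2\le b\le2\kappa L^{1/2},\qquad\Big|\sum_Hx_i^2\sigma_i\Big|\le C\delta,$$

and at least $m/3$ indices in $(n-m,n-\ell]$ have $\sigma_i=1$. Condition on such signs. Before the replacements, the mean of $Z$ is

$$b\sum_Hx_i^2(1+\sigma_i)=b+O(\delta L^{1/2})=b+o(\rho).$$

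Replacements can only increase the terms of $Z$. For $n-m<i\le n-\ell$, (3) gives $x_ib\ge\kappa\delta/4$. If initially $Y_i>x_ib$, then by (11) all $\tau_j$ with $i\le j<i+\ell$ are less than $\ell$. Replacing any one of them makes $Y_i\le x_ib$. So the probability of $\{Y_i\le x_ib\}$ increases by at least

$$(1-C\delta)\{1-(1-\omega q)^\ell\}\ge\omega\ell q/2.$$

The conditional mean of $Z$ thus increases by at least $mD\omega\ell q/6\ge3c_1\rho$.

Under $\tilde P$, the $\tau_j$ remain independent, and $\tilde P(\tau_j\ge k)\le2q(k)$. The mixing bound of Lemma 4 therefore holds for $\{Y_i\}$ with an extra factor $2$. By the sum in (12), a given index lies in a replaced spell with probability at most $\omega C_1\ell q$. Hence the events $\{Y_i\le x_ib\}$ still have conditional probabilities $O(\delta)$. By (4), the conditional variance of $Z$ is $O(v(\delta))=o(\rho^2)$.

It follows that $\tilde P(A_n)\to1$. The Cauchy–Schwarz inequality and (16) now give $P(A_n)\ge n^{-2\kappa^2}/2$ for large $n$.

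Choose $k\asymp N^{1-\theta}$ values of $n$ in $(N,2N]$, spaced at least $2(2N)^\theta$ apart. The number of corresponding events $A_n$ that occur has mean at least $ckN^{-2\kappa^2}$. Its variance is $O(k)$, because $\sum\alpha_j<\infty$. The probability that none occurs is therefore $O(N^{4\kappa^2+\theta-1})$, which is summable over powers of $2$. ∎

*Proof of Theorem 2.* (i) Let $t_n=n^{1/(r+1)-a}(\log n)^\kappa$. The condition $a<a_r$ is equivalent to $a-1/(r+1)<a(r-1)/(2r)$, so $t_n$ has the size required in Lemmas 3 and 5.

If $\kappa>1/(r+1)$, take $u_i=Ci^{-1/(r+1)}(\log2i)^{-\kappa}$. Then $\sum u_i^{r+1}<\infty$, and Lemma 3 applies by (15). If $\kappa\le1/(r+1)$, take the extremal design of $n^{-a}$. By (3), $\ell_n(t_n)=O(n^at_n)$, so the series in Lemma 5 diverges.

(ii) Since $a>a_r$, we can choose $\theta$ with $1/(r+1)<\theta<a(r+1)/(2r)$. Divide $[1,2N]$ into blocks of length $\lceil N^\theta\rceil$, the last possibly shorter. Apply Lemma 2 simultaneously for $N<n\le2N$, with

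$$h=CN^{\theta-a},\qquad\gamma=O(N^{1-\theta(r+1)}),\qquad\lambda=(V\log N)^{1/2}.$$

For the coordinates of $W_n$, (4) allows $V=C$. For the coordinates of $G_n(b)$, with $b\in n^{-1}\mathbb Z^p$ and $\|b\|\le A(\log n)^{1/2}$, it allows $V=Cv(N^{-a}(\log N)^{1/2})$.

In both cases $\lambda h/V\to0$ and $h=o(\lambda)$. The first term in the braces of (6) is then at most $N^{-1/4}$ for large $N$, and the maxima are $O(\lambda)$ almost surely. Lemma 1 with $K_n=(\log n)^{1/2}$ gives the upper bound, and Lemma 6 gives the lower bound. ∎

*Proof of Theorem 3.* Write $L=\log n$. The lower bound is Lemma 6, since $\log(1/\delta_n)\asymp\log(1/D_n)$.

For the upper bound, apply Lemma 2 with $M=J=1$ to a coordinate of $W_n$. Use blocks of length $\lceil CL\rceil$, with $C$ so large that $\gamma=O(n^{-2})$. We may take $h$ to be a constant multiple of $L^{-1/2}$ and $V$ a constant. Taking for $\lambda$ a large multiple of $L^{1/2}$, we obtain $W_n=O(L^{1/2})$ almost surely.

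For $G_n$ we use Theorem 2 of Merlevède et al. (2009). It states that if $X_1,\dots,X_m$, $m\ge2$, are centred, bounded by $h$ and exponentially strongly mixing, then

$$P\Big(\Big|\sum X_i\Big|\ge x\Big)\le2\exp\Big(-\frac{cx^2}{mw+h^2+xh(\log m)^2}\Big).\tag{17}$$

Here $w=\max_i(\operatorname{var}X_i+2\sum_{j>i}|\operatorname{cov}(X_i,X_j)|)$, and $c$ depends only on the mixing bound. Subsequences inherit that bound.

Fix $b$ with $\|b\|\le AL^{1/2}$. Split the indices into the classes $h/2<\|x_{in}\|\le h$, where $h=2^{-k}d_n$ and $k\ge0$. For a coordinate of the contribution of one class to $G_n(b)$, we may take $m=\lceil4p/h^2\rceil$, padding with zeros. By (4), $w\le Ch^3L^{1/2}\log(1/h)$. Put

$$x=C'\{hL^{3/2}\log(1/h)\}^{1/2},\qquad C'\ge1.$$

Since $h^{-1/2}(\log(1/h))^{-3/2}\ge ch^{-1/6}\ge cL^{1/4}$, the right side of (17) is at most $2n^{-cC'}$.

There are at most $n$ nonempty classes and polynomially many lattice points $b$. For large $C'$, therefore, almost surely all these contributions are eventually bounded by their respective values of $x$. Summing over $k$ gives

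$$\max_b\|G_n(b)\|=O\big(\{d_nL^{3/2}\log(1/d_n)\}^{1/2}\big)=o(L^{1/2}).$$

Lemma 1 with $K_n=L^{1/2}$ completes the proof. ∎
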